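# The Optimal Rate–Complexity Trade-off of Ideal Spinal Codes over Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spinal codes are usually analyzed under maximum likelihood (ML) decoding, although practical decoders examine only a small part of the code tree. This paper determines what such decoders can achieve when both the decoder and the transmission pattern are optimized. We consider the ensemble with an ideal hash function and uniform symbols from a finite constellation. The channel is any memoryless channel with mutual information $I$ and information variance $V>0$, which includes fast fading known at the receiver. First, the bubble decoder of width $B$ exactly minimizes the error probability among all tree search decoders that expand at most $B$ nodes per level, at every block length. Second, for a fixed error probability $\epsilon$ and $B$ above a fixed power of the block length $N$, the largest message size over all patterns and decoders is $NI-\sqrt{NV}\,r(\ln B/\sqrt{NV},\epsilon)$ nats, up to $O(\ln N)$ shifts of the message size and of $\ln B$. The function $r$ solves a convex problem for the drawdown of Brownian motion. Consequently, the normal approximation is attained to within $o(\sqrt N)$ if and only if $\ln B/\sqrt N\to\infty$. It is attained to within $O(\ln N)$ at $\ln B=\sqrt{NV\ln N}$, and the constant in this threshold is sharp. We also find the optimal rate for polynomial widths, give two channel-independent rateless schedules that are nearly optimal, and show that the tail transmission pattern minimizes the true ML error probability.

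**Index Terms**—Spinal codes, bubble decoding, decoding complexity, transmission pattern, fading channels, finite block length.

## I. Introduction

### A. Background

A Spinal encoder [1] hashes a message one segment at a time and draws channel symbols from each intermediate hash value, called a spine. Its codewords form a tree. The receiver searches this tree with the *bubble decoder*, or M-algorithm, which retains the $B$ most likely nodes at each level.

A designer therefore chooses a search algorithm, a computational budget, and a *transmission pattern*, which is the number of symbols drawn from each spine. These choices interact. Symbols from the last spine protect the whole message, but they cannot guide the search.

### B. Related Works and Motivations

Finite block length bounds for Spinal codes under ML decoding appear in [2]–[4]. Li, Chen, Wu, Lee and Sun [3] bound the block error rate (BLER) over fading channels. They prove that the tail transmission pattern (TTP), which gives all additional symbols to the last spine, minimizes their bound. They leave the design of patterns for practical decoders open.

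For limited complexity, Balakrishnan *et al.* [5] show that width $n^{O(1/\delta^3)}$ suffices for $n$ message bits at a gap $\delta$ from the capacity of the binary symmetric channel. Their Gaussian result has width $n^{O(1/\delta^2)}$. Bacınoğlu [6] bounds the BLER of irregular random tree codes under a stack decoder with a computation limit, and optimizes their profile by a numerical heuristic. Both are achievability results. The classical Pareto law describes sequential and list decoding at a fixed rate on a regular tree [7]–[10]. It does not optimize the pattern or describe second-order rates.

Several ideas used below have precedents.

- Aulin [11] derives the M-algorithm as an optimal selection rule among breadth-first detectors. Bérard and Gouéré [12] use monotone couplings for branching random walks with selection. We must additionally handle backtracking.
- Query lower bounds for searching random trees without a planted path appear in [13], [14].
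- The link between list size and a random walk of unresolved uncertainty appears for polar codes in [15] and, as a queueing heuristic, in [16].

To our knowledge, neither the optimal decoder at a given complexity nor the optimal second-order rate over all patterns has been determined.

### C. Main Results and Contributions

All results concern the ideal ensemble and the memoryless channels of Section II.

**Theory.** Theorem 1 shows that the bubble decoder is exactly optimal among tree decoders of the same width. Theorem 2 determines the largest message size $K^*$, in nats, over all patterns and all such decoders. For a sufficiently long random hash, it also covers arbitrary algorithms with $B$ oracle calls in total. Corollary 1 and Theorem 3 give the following expansions at a fixed BLER $\epsilon\in(0,1)$, where $E_0$ is Gallager's function.

| Width $B$ | Optimal redundancy $NI-K^*$ |
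|---|---|
| $B=N^{\alpha+o(1)}$, $\alpha>0$ | $N\,(I-\alpha E_0(1/\alpha))+o(N)$ |
| $\ln N\ll\ln B\ll\sqrt N$ | $(1+o(1))\frac{NV}{\ln B}\ln\frac{\sqrt{NV}}{\ln B}$ |
| $\ln B\sim b\sqrt{NV}$, $b>0$ | $\sqrt{NV}\,r(b,\epsilon)+o(\sqrt N)$, with $r(b,\epsilon)>Q^{-1}(\epsilon)$ |
| $\ln B=\beta\sqrt{NV\ln N}$, $0<\beta<1$ | $\sqrt{NV}\,Q^{-1}(\epsilon)+N^{(1-\beta^2)/2+o(1)}$ |
| $\ln B\ge\sqrt{NV\ln N}$ | $\sqrt{NV}\,Q^{-1}(\epsilon)+O(\ln N)$ |

The achievability half of the first row is essentially classical. Our addition in that row is the converse over all patterns.

**Optimization.** Theorem 4 proves that the TTP minimizes the true ML error probability. With a limited width, the best pattern is different. Theorem 5 gives two explicit rateless schedules. One attains the second row of the table, and the other attains the last two rows.

### D. Notations

Information is measured in nats. $\Phi$ is the standard normal distribution function, $Q=1-\Phi$, and $W$ is a standard Brownian motion. For a bounded path $x$ on an interval starting at zero, its running maximum and maximum drawdown are
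$$x^*(t)=\max\Big\{0,\sup_{s\le t}x(s)\Big\},\qquad D(x)=\sup_t\,[x^*(t)-x(t)].$$
Both are convex in $x$. Unless stated otherwise, constants depend only on the channel, the segment length $k$, and $\epsilon$.

## II. Preliminaries

### A. Encoding Process of Spinal Codes

A uniform $n$-bit message $\mathbf M$ is divided into $d=n/k$ segments $\mathbf m_1,\dots,\mathbf m_d$, with $k$ fixed. Put $\kappa=k\ln2$ and $K=d\kappa$. The $v$-bit spines are $\mathbf s_i=\mathcal H(\mathbf s_{i-1},\mathbf m_i)$, with $\mathbf s_0=\mathbf 0$. A generator $\mathcal G$ maps each spine to a sequence of symbols from a finite constellation $\Psi$.

A pattern $\boldsymbol\ell=(\ell_1,\dots,\ell_d)$ sends the first $\ell_i\ge0$ symbols of spine $i$. Write $t_i=\ell_1+\dots+\ell_i$, with $t_0=0$ and $t_d=N$.

The nodes at level $i$ of the code tree are the prefixes of $i$ segments. In the *ideal Spinal code*, each such node carries a word in $\Psi^{\ell_i}$, and all symbols in the tree are independent and uniform. Probabilities are averaged over the code, the message and the channel.

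### B. Channel Model

The channel is memoryless with an arbitrary output alphabet. Let $P_X$ be uniform on $\Psi$, let $P_Y$ be the resulting output law, and define
$$w(x,y)=\frac{dP_{Y|X=x}}{dP_Y}(y),\qquad \imath=\ln w(X,Y),\qquad I=\mathbb E\,\imath,\qquad V=\operatorname{Var}\imath.$$
We assume $V>0$, which forces $I>0$. Since $\imath\le\ln|\Psi|$ and $\mathbb Ee^{-\imath}\le1$, the moment generating function of $\imath$ is finite near zero. For symmetric channels, $I$ and $V$ are the capacity and the dispersion [17].

The *likelihood* $\Lambda(u)$ of a node $u$ is the product of $w$ over the symbols on the path to $u$. Fast fading with receiver channel state information is covered by including the fading coefficient in the output. With Gaussian noise, ordering the nodes of a level by likelihood is then the same as ordering them by the usual Euclidean cost.

### C. Decoders with Limited Complexity

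A *tree decoder* sees the entire received sequence and may be randomized. It may *expand* the root, or any non-leaf child of an expanded node, and thereby learn the words of that node's children. It outputs a leaf whose parent it has expanded. Its *width* is at most $B$ if it never expands more than $B$ nodes of one level. The order of expansion and all other computation are unrestricted, so backtracking and look-ahead are allowed.

The bubble decoder of width $B$ works level by level. The children of the retained nodes are its *candidates*. It retains the $B$ most likely candidates, or all of them if there are fewer, with ties broken lexicographically. At level $d$ it outputs the most likely candidate. Denote its probability of correct decoding by $P_c(\boldsymbol\ell,B)$.

Let $K^*(N,B,\epsilon)$ be the largest $K$ for which some pattern of length $N$ and some tree decoder of width at most $B$ have BLER at most $\epsilon$. Set $K^*=0$ if there is none. Throughout,
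$$\lambda=\ln B,\qquad \sigma=\sqrt{NV},\qquad \Delta=NI-K.$$

The following lemma, proved in Appendix A, connects this model to a finite hash length.

**Lemma 1.** *Let $\mathcal H$ and $\mathcal G$ be independent uniformly random functions, available to the decoder as oracles. Put $\eta=(J+d+1)^22^{-v}$.*

*(i) The success probability of any decoder making at most $J$ calls exceeds by at most $\eta$ that of some tree decoder of width $J+1$ for the ideal code.*

*(ii) If $J\ge2^{k+1}dB$, the bubble decoder of width $B$ uses at most $J$ calls and succeeds with probability at least $P_c(\boldsymbol\ell,B)-\eta$.*

## III. The Optimal Decoder

### A. Optimality of Bubble Decoding

**Theorem 1.** *For the ideal Spinal code, any pattern $\boldsymbol\ell$ and any $B\ge1$, every tree decoder of width at most $B$ succeeds with probability at most $P_c(\boldsymbol\ell,B)$.*

*Proof.* Let $\mathbb P_0$ be the law under which the outputs are i.i.d. with law $P_Y$ and independent of the code. For any decoder,
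$$\Pr(\widehat{\mathbf M}=\mathbf M)=2^{-n}\,\mathbb E_0\big[\Lambda(\widehat{\mathbf M})\big].\tag{1}$$
Fix the received sequence and a decoder $\mathcal A$ of width at most $B$. We couple the two decoders under $\mathbb P_0$ so that the bubble decoder always returns a likelihood at least as large.

*Construction.* Run the bubble decoder. At level $i<d$ it retains $\min\{B,2^{ki}\}$ nodes, with likelihoods $\zeta_{i,1}\ge\zeta_{i,2}\ge\cdots$. Let $\xi_{i,j}$ be the list of words on the children of the $j$th retained node. The lists $\xi_{i,j}$ are independent and uniform. The numbers $\zeta_{i,\cdot}$ depend only on lists from levels below $i$.

Now run $\mathcal A$ with simulated answers. The *value* of a node is its likelihood computed from these answers. When $\mathcal A$ expands a level-$i$ node of value $x$, choose the largest unused index $j$ with $\zeta_{i,j}\ge x$, and answer with $\xi_{i,j}$. Pair the children of the expanded node with the corresponding children of the $j$th retained node. The two roots are paired at the start.

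By induction, the nodes revealed to $\mathcal A$ are paired with distinct candidates of the bubble decoder. The likelihood of each candidate is at least the value of its partner.

*The index always exists.* Let $p$ be the smallest unused index at level $i$. There is one, because $\mathcal A$ expands at most $\min\{B,2^{ki}\}$ nodes there. Suppose that no index is available for a node of value $x$. Then $x>\zeta_{i,p}$.

Each of the indices $1,\dots,p-1$ was assigned to a node of value greater than $\zeta_{i,p}$, since otherwise the rule would have chosen an index at least $p$. Thus $p$ distinct nodes have values greater than $\zeta_{i,p}$. Their partners are $p$ distinct candidates with likelihoods greater than the $p$th largest likelihood, a contradiction.

*The answers have the correct law.* For $0\le a\le d$, consider the experiment that uses our rule at levels below $a$ and fresh independent lists at the other levels. The case $a=0$ is the true experiment for $\mathcal A$, and $a=d$ is the simulation.

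To compare experiments $a$ and $a+1$, condition on the coins of $\mathcal A$, on all $\xi_{i,j}$ with $i<a$, and on the sequences of fresh lists for levels above $a$. This fixes $\zeta_{i,\cdot}$ for all $i\le a$. The rule at level $a$ now reads distinct entries of the independent array $\xi_{a,\cdot}$, choosing each index as a function of entries already read. The entries read are therefore independent and uniform. Hence the two experiments give $\mathcal A$ the same distribution of answers.

Finally, the output of $\mathcal A$ is paired with a level-$d$ candidate of at least its value, and the bubble decoder outputs the best candidate. Apply (1). ∎

### B. Bounds on the Error Probability

Order the channel uses by level. Let $T_t$ be the sum of the information densities of the first $t$ transmitted symbols. Define
$$S_i=T_{t_i}-i\kappa,\qquad D_S=\max_{0\le i\le j<d}(S_i-S_j),\qquad F_S=\max_{0\le i<d}(S_i-S_d).$$
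The quantity $D_S$ controls whether the true path survives the search, and $F_S$ controls whether it wins at the end.

**Lemma 2.** *For every pattern and every $\gamma>0$,*
$$\Pr(D_S\le\lambda-\gamma,\ F_S\le-\gamma)-d^2e^{-\gamma}\le P_c(\boldsymbol\ell,B)\le\Pr(D_S\le\lambda+\gamma,\ F_S\le\gamma)+d^2e^{-\gamma}.\tag{2}$$

*Proof.* Let $N_j$ count the wrong level-$j$ nodes that are at least as likely as the true one. Decoding succeeds if $N_j<B$ for all $j<d$ and $N_d=0$.

Condition on the message, its codeword and the outputs. At most $e^{(j-i)\kappa}$ level-$j$ nodes leave the true path immediately after level $i$. For each of them, the expected ratio of its likelihood to the true likelihood is $e^{-(T_{t_j}-T_{t_i})}$. By Markov's inequality, the conditional mean of $N_j$ is at most $\sum_{i<j}e^{S_i-S_j}$. A second application of Markov's inequality, summed over $j$, gives the lower bound.

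For the upper bound, fix $i<j<d$ and consider the experiment up to level $j$. Let $\mathbb P'$ replace the outputs of levels $i+1,\dots,j$ by independent samples from $P_Y$. Under $\mathbb P'$, the segments $\mathbf m_{i+1},\dots,\mathbf m_j$ are independent of the retained set and of the earlier segments. So the true node is retained with probability at most $Be^{-(j-i)\kappa}$.

The density of the true law relative to $\mathbb P'$ is $e^{T_{t_j}-T_{t_i}}$. Therefore
$$\Pr(\text{correct},\ S_i-S_j>\lambda+\gamma)\le e^{(j-i)\kappa-\lambda-\gamma}\,Be^{-(j-i)\kappa}=e^{-\gamma}.$$
For $j=d$, the same argument applies with a retained set of size one and with $\lambda$ replaced by zero. Sum over the pairs $i<j$. ∎

## IV. The Rate–Complexity Trade-off

### A. Main Result

A *profile* is a continuous function $f$ on $[0,1]$ with $f(0)\le0$. It represents the normalized excess of expected channel information over the message information introduced so far. For $b>0$ and $z\in\mathbb R$, put
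$$p(f;b,z)=\Pr\big(D(f+W)\le b,\ (f+W)^*(1)\le z+W(1)\big),\qquad \Pi(b,z)=\sup_f p(f;b,z).\tag{3}$$
Also let $q(\mu,b)$ be the probability that $\mu t+W(t)$ has drawdown at most $b$ on $[0,1]$. The following proposition is proved in Appendix B.

**Proposition 1.** *(i) $\ln p$ is jointly concave, and $\ln\Pi$ is finite and concave. For each $b$, $\Pi(b,\cdot)$ increases strictly from $0$ to $1$. Hence*
$$\Pi\big(b,r(b,\epsilon)\big)=1-\epsilon$$
*defines a function $r$ that is continuous and nonincreasing in $b$.*

*(ii) $q(z-b,b)\le\Pi(b,z)\le q(z,b)$.*

*(iii) $r(b,\epsilon)>Q^{-1}(\epsilon)$ for every $b$. For large $b$,*
$$C^{-1}b^{-2}e^{-b^2/2}\le r(b,\epsilon)-Q^{-1}(\epsilon)\le Ce^{-b^2/2}.$$

*(iv) As $b\to0$,*
$$b\,r(b,\epsilon)=\ln\frac1b+\ln\ln\frac1b+\frac12\ln\frac{2}{-\ln(1-\epsilon)}+o(1).$$

**Theorem 2 (Optimal Trade-off).** *Fix a channel with $V>0$, a segment length $k$ and $\epsilon\in(0,1)$. There are constants $c$ and $N_0$ such that the following hold for all $N\ge N_0$ and $B\ge N^{c+1}$. Write*
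$$b_\pm=\frac{\lambda\pm c\ln N}{\sigma},\qquad z_\pm=\frac{\Delta\pm c\ln N}{\sigma}.$$

*(i) For ideal Spinal codes with $d\le N^2$,*
$$\Pi(b_-,z_-)-N^{-2}\le\max_{\boldsymbol\ell}P_c(\boldsymbol\ell,B)\le\Pi(b_+,z_+)+N^{-2},\tag{4}$$
*where the maximum is over all patterns of length $N$.*

*(ii) The largest message size satisfies*
$$NI-\sigma\,r(b_-,\epsilon)-c\ln N\le K^*(N,B,\epsilon)\le NI-\sigma\,r(b_+,\epsilon)+c\ln N.\tag{5}$$

*(iii) Bound (5) also holds in the oracle model of Lemma 1, over all decoders making at most $B$ calls in total, provided $v\ge2\log_2B+7\log_2N$.*

### B. Proof of Theorem 2

We use the Komlós–Major–Tusnády theorem [18]. A centered i.i.d. walk with a finite moment generating function near zero can be coupled with a Brownian motion of the same variance so that their maximum distance up to time $N$ exceeds $C\ln N+x$ with probability at most $C'e^{-c'x}$.

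Apply this to $T_t-It$, and put $Z(t)=It+\sigma W(t/N)$. For a sufficiently large $c_0$ and $h=c_0\ln N\ge\kappa$, there is an event $\Omega$ of probability at least $1-N^{-3}$ on which
$$|T_t-Z(t')|\le h\quad\text{if }|t-t'|\le1+\log_2N,\qquad\quad Z(s)-Z(t')\le h\quad\text{if }s\le t'.\tag{6}$$
Here $t$ is an integer and all times lie in $[0,N]$. The first bound also uses Gaussian tails for the oscillation of $Z$ over intervals of length $O(\ln N)$. The second follows by a union bound over integer starting times, since $Z$ ever falls by $x$ from a given time with probability $e^{-2Ix/V}$.

Set $\gamma=7\ln N$, so that $d^2e^{-\gamma}\le N^{-3}$. Take $c\ln N\ge2\gamma+20h$.

**1) Converse.** Fix any pattern. Let $i(t)=\min\{i:t_i\ge t\}$ for integers $0\le t\le N$, and let $g$ be the linear interpolation of $\kappa\,i(t)$. Then $f(t/N)=(It-g(t))/\sigma$ defines a profile, and
$$X(t):=Z(t)-g(t)=\sigma\,(f+W)(t/N).$$
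On $\Omega$, the path $X$ is within $h$ of the linear interpolation of $U_t=T_t-\kappa\,i(t)$. Also $T_s\le T_t+3h$ for $s\le t$. It follows that
$$U_t\le S_{i(t)}+3h,\qquad\text{and}\qquad U_t\ge S_{i(t)-1}-4h\quad(t\ge1).$$
Let $s\le t$. If $i(s)=i(t)$, then $U_s-U_t\le3h$. Otherwise $i(s)\le i(t)-1<d$, and $U_s-U_t\le D_S+7h$. The drawdown of a linear interpolation is attained at its nodes, so
$$D(X)\le D_S+9h.$$
If $F_S\le\gamma$, we also have
$$X^*(N)\le\max_{i\le d}S_i+4h\le S_d+\gamma+4h\le\Delta+\sigma W(1)+\gamma+5h.$$
Thus, on $\Omega$, the event on the right of (2) implies the event defining $p(f;b_+,z_+)$. This proves the upper bound in (4).

**2) Achievability.** We first convert a continuous rule for introducing message information into a pattern.

**Lemma 3.** *Let $g:[0,N]\to[0,\infty)$ be continuous and nondecreasing, with $g(N)\ge K$. Put $\tau_i=\min\{t:g(t)\ge i\kappa\}$. Suppose that for each $i<d$ a pattern satisfies $|t_i-\tau_i|\le1+\log_2N$, with $t_i=0$ whenever $\tau_i=0$. Then on $\Omega$, with $X=Z-g$,*
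$$D_S\le D(X)+2h,\qquad F_S\le X^*(N)-\Delta-\sigma W(1)+2h.$$

*Proof.* Let $i<d$. If $\tau_i>0$, then $g(\tau_i)=i\kappa$ and $|S_i-X(\tau_i)|\le h$. If $\tau_i=0$, then $S_i=-i\kappa\in[X(0),0]$. In both cases,
$$X(\tau_i)-h\le S_i\le X^*(\tau_i)+h.$$
Combine this with $S_d\ge\Delta+\sigma W(1)-h$. ∎

Now take any profile with $p(f;b_-,z_-)>0$, and put $X_f(t)=\sigma(f+W)(t/N)$. The function $It-\sigma f(t/N)$ need not be monotone, so we use
$$g(t)=\max_{s\le t}\,[Is-\sigma f(s/N)].$$
Positivity of $p$ implies $f(1)\le z_-$, and hence $g(N)\ge K$. Choose $t_i=\lceil\tau_i\rceil$ for $i<d$, and $t_d=N$.

Clearly $X=Z-g\le X_f$. We claim that $D(X)\le D(X_f)+h$ on $\Omega$. Fix $t$, and let $s\le t$ attain the maximum defining $g(t)$. Then
$$X(t)=X_f(s)+Z(t)-Z(s)\ge X_f(s)-h,$$
so $X^*(s)-X(t)\le D(X_f)+h$. Moreover, $g$ is constant on $[s,t]$, so $X(u)-X(t)=Z(u)-Z(t)\le h$ for $u\in[s,t]$. This proves the claim.

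By Lemma 3, on $\Omega$ the event defining $p(f;b_-,z_-)$ implies $D_S\le\lambda-\gamma$ and $F_S\le-\gamma$. Apply (2) and take the supremum over $f$ to complete (4).

**3) Message size.** Every code and decoder succeed with probability at most $|\Psi|^N2^{-n}$, so only $d=O(N)$ matters. By Theorem 1, inverting (4) gives (5) with $\epsilon$ replaced by $\epsilon\mp N^{-2}$. Rounding $K$ to a multiple of $\kappa$ costs $O(1)$.

It remains to remove the perturbation of $\epsilon$. By Proposition 1(i), $r(b,\epsilon)$ is a convex increasing function of $\ln(1-\epsilon)$. For small $\eta$, Proposition 1(iii) and (iv) therefore give
$$0\le r(b,\epsilon-\eta)-r(b,\epsilon+\eta)\le C\eta\,[r(b,\epsilon/2)-Q^{-1}(\epsilon)]\le C'\eta\,(1+b^{-2}).$$
For $\eta=O(N^{-2})$ and $b\ge1/\sigma$, this changes $\sigma r$ by $o(1)$. Enlarging $c$ proves (ii).

For (iii), apply Lemma 1 with $J=B$. Its error term is $O(N^{-3})$. The converse uses width $B+1$, and achievability uses width $\lfloor B/(2^{k+1}d)\rfloor$. Both change $\lambda$ by $O(\ln N)$, which is absorbed by enlarging $c$. ∎

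## V. Case Studies and Explicit Expansions

### A. Superpolynomial Widths

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $N\to\infty$.*

*(i) If $\ln N\ll\lambda\ll\sqrt N$, then $NI-K^*\sim(NV/\lambda)\ln(\sigma/\lambda)$. If in addition $\lambda\gg\ln^2N$, then*
$$NI-K^*=\frac{NV}{\lambda}\left[\ln\frac\sigma\lambda+\ln\ln\frac\sigma\lambda+\frac12\ln\frac2{-\ln(1-\epsilon)}+o(1)\right].$$

*(ii) If $\lambda/\sigma\to b\in(0,\infty)$, then $NI-K^*=\sigma\,r(b,\epsilon)+o(\sqrt N)$.*

*(iii) $K^*=NI-\sigma Q^{-1}(\epsilon)+o(\sqrt N)$ if and only if $\lambda/\sqrt N\to\infty$.*

*(iv) The loss $NI-\sigma Q^{-1}(\epsilon)-K^*$ is $O(\ln N)$ if $\lambda\ge\sigma\sqrt{\ln N}$. It equals $N^{(1-\beta^2)/2+o(1)}$ if $\lambda=\beta\sigma\sqrt{\ln N}$ with $0<\beta<1$.*

*Proof.* Substitute Proposition 1 into (5). In (i), replacing $\lambda/\sigma$ by $b_\pm$ causes a relative error $O(\ln N/\lambda)$, and the bracket is $O(\ln N)$. For necessity in (iii), use the monotonicity of $K^*$ in $B$ and the strict inequality in Proposition 1(iii). In (iv), $\sigma e^{-b_\pm^2/2}=\Theta(N^{(1-\beta^2)/2})$ when $\lambda=\beta\sigma\sqrt{\ln N}$. ∎

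### B. Polynomial Widths

When $B$ is polynomial in $N$, the logarithmic shifts in Theorem 2 affect the first-order rate, and a separate argument is needed. Define
$$A_\theta(y)=\frac1{|\Psi|}\sum_{x\in\Psi}w(x,y)^\theta,\qquad E_0(\rho)=-\ln\mathbb E\big[A_{1/(1+\rho)}(Y)^{1+\rho}\big].$$

**Theorem 3.** *Fix $\alpha>0$ and $\epsilon\in(0,1)$. If $B=N^{\alpha+o(1)}$, then*
$$\lim_{N\to\infty}\frac{K^*(N,B,\epsilon)}N=\alpha E_0(1/\alpha).$$

*Proof.* See Appendix C. ∎

Since $E_0(\rho)=I\rho-V\rho^2/2+o(\rho^2)$, the width exponent needed at rate $I-\delta$ is $(1+o(1))V/(2\delta)$ as $\delta\to0$. For the ideal ensemble, this replaces the exponents $O(\delta^{-3})$ and $O(\delta^{-2})$ of [5] by one that no pattern or tree decoder can improve.

## VI. Optimal Transmission Schemes

### A. Optimality of the TTP under ML Decoding

A smaller upper bound need not mean a smaller BLER. The next result extends the conclusion of [3] to the BLER itself.

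**Theorem 4.** *Let two patterns of the same length satisfy $t_i'\le t_i$ for all $i$. For the ideal Spinal code, the ML error probability of $\boldsymbol\ell'$ is at most that of $\boldsymbol\ell$. In particular, the TTP is the best way to add a given number of symbols to any initial pattern.*

*Proof.* It suffices to move one channel use from level $i$ to a level $j>i$. By (1), the ML success probability is $2^{-n}\mathbb E_0\max\Lambda$, where the maximum is over leaves.

Fix the outputs and all code symbols belonging to other channel uses. For a node $u$, let $a_u$ be the largest product of the fixed likelihood factors among the leaves below $u$. Let $F$ be the distribution function of the remaining factor. If the channel use is at level $i$, then for $x>0$,
$$\mathbb P_0(\max\Lambda\le x)=\prod_{u\text{ at level }i}F(x/a_u),$$
where $F(x/0)=1$. Every level-$i$ node has a level-$j$ descendant with the same value of $a_u$. The product at level $j$ therefore contains all these factors, together with further factors that are at most one. Thus the move makes $\max\Lambda$ stochastically larger. ∎

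This optimality comes at a computational price. Suppose that the TTP starts from $L$ full passes with $LI<\kappa$. Then $(S_0-S_{d-1})/d\to\kappa-LI$ in probability. By Theorem 1 and Lemma 2, every tree decoder with $\ln B=o(n)$ fails with probability tending to one.

### B. Rateless Schedules under a Width Constraint

For a general width, the proof of Theorem 2 converts any near-maximizer of the concave functional $\ln p(\cdot\,;b_-,z_-)$ into a pattern. At both ends of the trade-off, explicit schedules suffice. They depend on neither the channel nor $N$.

Let $u_0,u_1,\dots$ be the binary van der Corput sequence, in which $u_t$ has the binary digits of $t$ in reverse order after the binary point. Given $0\le a\le a'$, set
$$\theta_i=\frac{\max\{i\kappa-a,0\}}{K-a+a'}\quad(0\le i<d),\qquad\theta_d=1.$$
The $(a,a')$ *schedule* assigns channel use $t+1$ to the spine $i$ with $\theta_{i-1}\le u_t<\theta_i$. It skips the spines of the first $a$ nats, treats the middle spines uniformly, and gives the last spine an extra share proportional to $a'$.

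**Theorem 5.** *Under the assumptions of Theorem 2(i), consider bubble decoding after $N$ channel uses.*

*(i) The $(0,\lambda)$ schedule has $P_c\ge\Pi\big(b_-,(\Delta-\lambda)/\sigma\big)-N^{-2}$.*

*(ii) The $(\lambda/2,\lambda/2)$ schedule has $P_c\ge\Phi(z_-)\big(1-2e^{-b_-^2/2}\big)-N^{-2}$.*

*Proof.* Split $\{0,\dots,N-1\}$ into at most $1+\log_2N$ aligned dyadic blocks. A block of length $2^j$ places one point $u_t$ in each dyadic interval of length $2^{-j}$. Hence $|t_i-N\theta_i|\le1+\log_2N$, and Lemma 3 applies with
$$g(t)=a+(K-a+a')\,t/N.$$

In case (i), $X(t)=(\Delta-\lambda)t/N+\sigma W(t/N)$. If $D(X)\le\sigma b_-$, then
$$X^*(N)\le X(N)+\sigma b_-=\Delta+\sigma W(1)-c\ln N.$$
Lemmas 2 and 3 give $P_c\ge q((\Delta-\lambda)/\sigma,b_-)-N^{-2}$. Now use Proposition 1(ii).

In case (ii), write $U=\Delta+\sigma W(1)$ and $W^\circ(t)=W(t)-tW(1)$. Then
$$X(t)=-\lambda/2+Ut/N+\sigma W^\circ(t/N).$$
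Suppose that $U\ge c\ln N$ and $\sup|W^\circ|\le b_-/2$. Then $D(X)\le\lambda-\frac c2\ln N$ and $X^*(N)\le U-\frac c2\ln N$, as Lemmas 2 and 3 require. The Brownian bridge $W^\circ$ is independent of $U$, and $\Pr(\sup|W^\circ|>x)\le2e^{-2x^2}$. This gives the bound. ∎

The first schedule comes within $\ln B$ nats of the lower bound in (5). It therefore attains the expansions of Corollary 1(i), where $\lambda=o(NV/\lambda)$. The second schedule attains Corollary 1(iii) and (iv).

## VII. Conclusion

For ideal Spinal codes, the bubble decoder is the best tree decoder of its width, and the best pattern trades message size against complexity according to the Brownian problem (3). The TTP is exactly optimal under ML decoding. A pattern that is uniform apart from a short head and tail reaches the same normal approximation, to within $O(\ln N)$, with width $\exp(\sqrt{NV\ln N})$.

The converses concern ensemble averages and decoders that access the hash as a black box. They do not apply to a particular hash function, to hash lengths below the range in Theorem 2(iii), or to other code families. A closed form for $r(b,\epsilon)$ and the minimum expected length with stop feedback at a given width remain open.

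## Appendix A: Proof of Lemma 1

We simulate the oracles using the ideal tree. The root is *known* and has label $\mathbf 0$. Every other node receives an independent uniform $v$-bit label when it becomes known.

A call $\mathcal H(\mathbf s,\mathbf m)$ at the label of a known non-leaf node expands that node, makes its child $\mathbf m$ known, and returns the child's label. A call $\mathcal G(\mathbf s)$ at the label of a known non-root node returns its word, extended by private uniform symbols. All other calls are answered by private random functions. An argument that is not a known label is called *stray*.

At the end, expand the path to the decoder's output. This gives a tree decoder of width at most $J+1$. For the analysis, also draw labels for the nodes of the true path that have none.

Call a run *bad* if a newly drawn label equals an earlier label or an earlier stray argument. There are at most $J+d+1$ labels and stray arguments. Each new label is uniform and independent of the earlier ones, so a run is bad with probability at most $\eta$.

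Record the message, its spines and codeword, the outputs, and all calls and answers. A record that is not bad prescribes uniform function values at the same distinct arguments in the simulation and in the oracle model. It therefore has the same probability in both, and the two laws differ by at most $\eta$ in total variation. This proves (i).

The bubble decoder makes at most $2^{k+1}$ calls per expansion. On runs that are not bad, its simulation coincides with the ideal bubble decoder. This proves (ii). ∎

## Appendix B: Proof of Proposition 1

We use two published results. Wiener measure is log-concave [19]: the measure of a Minkowski average of closed convex sets is at least the corresponding geometric mean of their measures. Taylor's formula [20] states that, for $\mu>0$, the first time $\tau$ at which the drawdown of $\mu t+W(t)$ reaches $b$ satisfies
$$\mathbb Ee^{-s\tau}=\frac{2\delta}{(\delta-\mu)e^{(\delta+\mu)b}+(\delta+\mu)e^{-(\delta-\mu)b}},\qquad\delta=\sqrt{\mu^2+2s}.\tag{7}$$

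**Proof of (ii).** For $f(t)=(z-b)t$, the first condition in (3) implies the second. This gives the lower bound.

For the upper bound, fix a profile $f$. Extend $f$ and $W$ to $[0,2]$ by
$$\tilde f(1+t)=z+f(t),\qquad \tilde W(1+t)=W(1)+W(t),\qquad 0\le t\le1,$$
leaving them unchanged on $[0,1)$. On the event in (3), the path $\tilde f+\tilde W$ has drawdown at most $b$. Indeed, with $X=f+W$, a drop from $s<1$ to $1+t$ equals
$$[X(s)-z-W(1)]-X(t)\le0+b.$$
For $u\in[0,1]$, the process $\tilde W(u+t)-\tilde W(u)$ is a Brownian motion on $[0,1]$. Hence $f_u(t)=\tilde f(u+t)-\tilde f(u)$ satisfies
$$\Pr(D(f_u+W)\le b)\ge p(f;b,z).$$
By convexity of $D$ and log-concavity, the same bound holds for the average $m^{-1}\sum_{j<m}f_{j/m}$. The function $\tilde f$ is uniformly continuous apart from one jump. These averages therefore converge uniformly to $\int_0^1f_u(t)\,du=zt$. Thus $q(z,b+\eta)\ge p(f;b,z)$ for every $\eta>0$. Let $\eta\downarrow0$.

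**Proof of (i).** The constraints in (3) are jointly convex in $(f,b,z,W)$. So $\ln p$ is concave, and so is its supremum over $f$. By (ii) and the full support of Wiener measure, $\Pi>0$. Thus $\ln\Pi$ is finite and continuous.

By (ii) and (7), $\Pi(b,z)\to1$ as $z\to\infty$. Also $\Pi(b,z)\le\Phi(z)<1$, because the event in (3) requires $z+W(1)\ge0$. A negative, concave, nondecreasing function with limit zero is strictly increasing. Finally, the set $\{\Pi\ge1-\epsilon\}$ is convex and $\Pi$ is nondecreasing in $b$. Hence $r(\cdot,\epsilon)$ is convex and nonincreasing.

**Proof of (iii).** Put $U=z+W(1)$, which is independent of the bridge $W^\circ$. For $f(t)=zt-b/2$, we have $f(t)+W(t)=-b/2+Ut+W^\circ(t)$. The event in (3) then holds whenever $U\ge0$ and $\sup|W^\circ|\le b/2$.

Conversely, for any $f$, the event requires $U\ge0$ and $-b\le(f+W)(1/2)\le U$. Given $U$, this confines $W^\circ(1/2)\sim\mathcal N(0,1/4)$ to an interval of length $b+U$. Therefore
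$$\Phi(z)\big(1-2e^{-b^2/2}\big)\le\Pi(b,z)\le\Phi(z)-2\,\mathbb E\big[Q(b+U)\mathbf 1\{U\ge0\}\big].$$
The expectation is positive. For bounded $z$ and large $b$, the range $0\le U\le1/b$ contributes at least a constant times $b^{-2}e^{-b^2/2}$. Inverting near $z=Q^{-1}(\epsilon)$ proves (iii).

**Proof of (iv).** Let $b\to0$ with $\mu b=\ln(1/b)+\ln\ln(1/b)+y+o(1)$, for a fixed $y$. Then $2\mu^2e^{-2\mu b}\to2e^{-2y}$ and $\delta-\mu\sim s/\mu$. By (7),
$$1/\mathbb Ee^{-s\tau}\to1+s/(2e^{-2y}).$$
So $\tau$ converges in law to an exponential variable of rate $2e^{-2y}$. The same limit holds with $b+b^2$ in place of $b$. Since $q(\mu,b)$ lies between the two corresponding values of $\Pr(\tau>1)$, it tends to $\exp(-2e^{-2y})$.

Replacing $\mu$ by $\mu-b$ does not change this limit. By (ii), $\Pi(b,\mu)$ has the same limit. Solve $\exp(-2e^{-2y})=1-\epsilon$ and use monotonicity. ∎

## Appendix C: Proof of Theorem 3

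Put $R(\rho)=E_0(\rho)/\rho$ and $s=1/(1+\rho)$. The function $E_0$ is concave with $E_0(0)=0$ [21], so $R(\rho)$ is continuous and nonincreasing. It is positive because $I>0$. Constants in this appendix may also depend on $\alpha$ and on the chosen rate.

### A. Achievability

This is a moment argument in the manner of [7], [8]. Fix $0<R<R(1/\alpha)$, and choose $\rho>1/\alpha$ with $R<R(\rho)$. Take
$$d=\lfloor R(N-\sqrt N-1)/\kappa\rfloor,\qquad t_i=\lceil i\kappa/R\rceil\quad(i<d).$$

Give a wrong symbol $x$ at channel use $t$ the weight $\omega=(w(x,Y_t)/w(X_t,Y_t))^s$. In a subtree with fresh words, let $\Gamma_{i,j}$ be the sum, over paths from level $i$ to level $j$, of the product of the weights. The part of $N_j$ that leaves the true path after level $i$ is stochastically at most $\Gamma_{i,j}$.

Let $\mathbb E'$ denote expectation given the true inputs and outputs. Direct calculation gives $\mathbb E(\mathbb E'\omega)^\rho=e^{-E_0(\rho)}$. Hence, for $j<d$,
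$$\nu_{i,j}:=\mathbb E(\mathbb E'\Gamma_{i,j})^\rho=e^{\rho(j-i)\kappa-(t_j-t_i)E_0(\rho)}\le Ce^{-c(j-i)}.\tag{8}$$
We claim that $\phi_{i,j}:=\mathbb E\Gamma_{i,j}^\rho$ also decays exponentially in $j-i$. For $\rho\le1$, this follows from Jensen's inequality. For $\rho>1$, Hölder's inequality gives
$$\mathbb E\omega^\rho=\mathbb E[A_s(Y)A_{1-s}(Y)]\le e^{-(1-s)R(\rho)-sR(1/\rho)}\le e^{-R(\rho)}.$$
Rosenthal's inequality [22] for independent nonnegative variables states that
$$\mathbb E\Big(\sum_uG_u\Big)^\rho\le C_\rho\Big[\sum_u\mathbb EG_u^\rho+\Big(\sum_u\mathbb EG_u\Big)^\rho\Big].$$
Apply it to the subtrees rooted at level $i+a$, conditionally on the true inputs, the outputs and the words of the first $a$ levels. Distinct levels are independent, so
$$\phi_{i,j}\le C_\rho\,e^{a\kappa-(t_{i+a}-t_i)R(\rho)}\,\phi_{i+a,j}+C_\rho\,e^{\rho a\kappa}\,\nu_{i+a,j}.$$
For a large fixed $a$, the first coefficient is at most $1/2$. Also $\phi_{i,j}\le e^{\rho a\kappa}$ when $j-i\le a$. Iteration proves the claim.

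By Minkowski's inequality, or subadditivity when $\rho\le1$, we get $\mathbb EN_j^\rho\le C$ for all $j<d$. The true path is therefore lost with probability at most $CNB^{-\rho}\to0$.

For the last level, compute (8) with $\rho'=\min\{\rho,1\}$ and use $t_d-t_i\ge(d-i)\kappa/R+\sqrt N$. This gives $\Pr(N_d\ge1)\le Ce^{-\sqrt N E_0(\rho')}\to0$.

### B. Converse

We adapt the list decoding argument of Jacobs and Berlekamp [9] to arbitrary patterns. By Theorem 1, it suffices to consider the bubble decoder. Suppose that $K\ge RN$ with $R>R(1/\alpha)$. Choose $\rho<1/\alpha$ and $\eta>0$ such that $R_1:=R(\rho)+3\eta<R$.

Let $P_\rho$ have density $e^{E_0(\rho)}w^sA_s^\rho$ relative to $P_X\times P_Y$, and put $\jmath=\ln(w^s/A_s)$. Then
$$\frac{dP_\rho}{d(P_X\times P_{\rho,Y})}=e^{\jmath},\qquad\frac{dP_{XY}}{dP_\rho}=e^{\rho\jmath-E_0(\rho)}.\tag{9}$$
The mean $I_\rho$ of $\jmath$ under $P_\rho$ is finite, since $\jmath\le\ln|\Psi|$ and $e^{-\jmath}$ has mean at most one. Nonnegativity of relative entropy gives $I_\rho\le R(\rho)$. Set
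$$m=\Big\lceil\frac{\lambda}{R_1-I_\rho-2\eta}\Big\rceil=\Theta(\ln N),\qquad a=\lceil mR_1/\kappa\rceil,$$
so that $a\kappa-\lambda\ge m(I_\rho+2\eta)$.

Divide levels $1,\dots,d-1$ into consecutive windows of $a$ levels. There are at least $(1-o(1))RN/(mR_1)$ complete windows, and at most $N/m$ of them contain more than $m$ symbols. Hence at least a constant times $N/\ln N$ windows contain at most $m$ symbols.

Consider one such window. Condition on the experiment before the window and on all words outside the subtree of the true node at its start. The decoder then produces a list of at most $B$ among the $e^{a\kappa}$ equally likely continuations. Pad the window to exactly $m$ symbols, which the decoder ignores. Let $\Sigma$ be the sum of $\jmath$ over the $m$ true input–output pairs.

If these pairs have law $P_X\times P_{\rho,Y}$, the true continuation is independent of the list. It is then listed with probability at most $Be^{-a\kappa}$. If they have law $P_\rho$, the first identity in (9) gives
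$$\Pr\big(\text{listed},\ \Sigma\le m(I_\rho+\eta)\big)\le e^{-m\eta}.$$
By the law of large numbers, under $P_\rho$ the continuation is missed and $\Sigma\ge m(I_\rho-\eta)$ with probability at least $1/2$ for large $N$. By the second identity in (9), the true conditional probability of a miss is at least
$$\tfrac12e^{-m\rho\,(R(\rho)-I_\rho+\eta)}=\tfrac12e^{-m\rho\,(R_1-I_\rho-2\eta)}\ge c\,B^{-\rho}.$$
This bound holds in each of the selected windows, whatever happened earlier. Therefore, uniformly over patterns,
$$P_c(\boldsymbol\ell,B)\le\exp\big(-N^{1-\rho\alpha-o(1)}\big)\to0.\qquad∎$$
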